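# Optimal Shadow Tomography of the Powers and Principal Components of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies of an unknown quantum state $\rho$ are needed to learn $\operatorname{tr}(O\rho^j)$ for all observables $O$ in a given family and all $j\le k$. Earlier bounds multiply the cost of the linear problem ($j=1$) by at least $k$, and they are not tight even for one observable. We show that, for every family, the two costs add. If $N$ copies solve the linear problem with error $\varepsilon$, then $O(N+k/\varepsilon^2)$ copies solve the nonlinear problem with error $3\varepsilon$, and neither term can be dropped. The main tool is *spectral labeling*, which applies a partition of unity to the unknown eigenvalues of $m$ copies at a cost linear in $m$ and independent of the dimension. When the top eigenvalue is bounded below, we also obtain optimal additive bounds for the normalized powers and for the principal eigenvector.

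## 1 Introduction

Predicting many properties of a quantum state from few copies is a central task in quantum learning. In shadow tomography (Aaronson, 2018), the properties are linear: the learner estimates $\operatorname{tr}(O\rho)$ for every $O$ in a family $\mathcal O$.

Many applications need the nonlinear values $\operatorname{tr}(O\rho^j)$. They describe a thermal state at lower temperatures (Cotler et al., 2019) and suppress noise in virtual distillation (Huggins et al., 2021). After normalization, they converge to the expectation values of the principal eigenvector.

The nonlinear problem is much less well understood. For one observable, K. Chen et al. (2025) estimate all powers up to $k$ with $O(k\log k/\varepsilon^2)$ copies and prove a lower bound of $\Omega(k/\varepsilon^2)$. For the Pauli observables on $q$ qubits, S.-Y. Chen et al. (2026) estimate the $k$-th power with $O(kq/\varepsilon^4)$ copies, which is $k$ times the usual linear bound. This leads to the question:

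*Must the degree $k$ multiply the cost of shadow tomography?*

We show that it need not, for any family of observables. Let $N$ be the copy complexity of the linear problem. Our results are tight up to constant factors in the number of copies and in the accuracy.

- **All powers.** The copy complexity is $\Theta(N+k/\varepsilon^2)$. This closes the gap for one observable and improves the Pauli bound to $O(q/\varepsilon^4+k/\varepsilon^2)$.
- **Spectral labeling.** A partition of unity that varies at speed $L$ can be applied to the eigenvalues of $m$ copies with the help of $O(mL^2)$ further copies. No spectral gap is needed, and the rate is optimal in the worst case.
- **Cooling and principal components.** Suppose the top eigenvalue is at least a constant. Then the normalized powers cost $\Theta(N+k^2/\varepsilon^2)$. A principal eigenvector with gap $g$ costs $\Theta(N_{\rm pure}+1/(g\varepsilon)^2)$, where $N_{\rm pure}$ is the linear cost for pure states.

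### 1.1 Other Related Work

**Linear shadow tomography.** Recent bounds include those of S. Chen et al. (2026), Jeronimo et al. (2026) and Grewal et al. (2026). We use the linear learner as a black box, so every bound on $N$ transfers to the nonlinear problem.

**Moment estimation.** The generalized swap test is due to Ekert et al. (2002). Shi et al. (2025) attain $O(k\log k/\varepsilon^2)$ with small circuits. In differential privacy, Takakura et al. (2025) encode many moments in one nonnegative partition of unity so that they share a single budget. We use this device with a different partition, and with copies as the budget. Treating large and small eigenvalues separately is standard in spectrum estimation (Pelecanos et al., 2026).

**Transforming unknown states.** Density matrix exponentiation (Lloyd et al., 2014; Kimmel et al., 2017) can attach eigenvalue labels, but its generic guarantee for $m$ outputs is quadratic in $m$. Its signed variant (Wada et al., 2025) reproduces expectation values rather than states. For the special case of extracting one gapped eigenvector, a linear rate is known from purity amplification (Li et al., 2026; see also Scharnhorst et al., 2026). Our analysis adapts the proof of the quantum union bound (Gao, 2015) given by O'Donnell and Venkateswaran (2022). Section 6 uses the random purification channel (Tang et al., 2025; Pelecanos et al., 2025).

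**Principal eigenvectors.** Grier et al. (2024b) introduced principal eigenstate shadows. Their bound reaches the pure-state rate only when the top eigenvalue is very close to one. Running purity amplification first gives the product $N_{\rm pure}/g^2$, where we obtain a sum.

### 1.2 Notation

The state $\rho$ acts on $\mathbb C^d$, $d\ge2$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with eigenvectors $u_1,u_2,\dots$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We fix a known pure state $\tau$. We write $\theta(x)=\arccos x$, so that $|x-x'|\le|\theta(x)-\theta(x')|$. Constants are absolute unless they carry a subscript, and $\varepsilon,\alpha\in(0,1]$.

## 2 Problem Setting

Let $\mathcal O$ be a set of Hermitian matrices of norm at most one. A learner may measure its copies jointly. It has *error* $\varepsilon$ if, for every admissible state, all its estimates are simultaneously within $\varepsilon$ with probability at least $2/3$. By Hoeffding's inequality, the coordinatewise median of $s$ runs fails with probability at most $e^{-s/18}$.

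Fix $\kappa\in(0,1/2]$ and $g\in(0,1]$. Each quantity below is the least number of copies that achieves error $\varepsilon$ over all $O\in\mathcal O$.

| Complexity | Values to estimate | Admissible states |
|---|---|---|
| $N_k(\mathcal O,\varepsilon)$ | $\operatorname{tr}(O\rho^j)$, $1\le j\le k$ | all |
| $N_{\rm pure}(\mathcal O,\varepsilon)$ | $\operatorname{tr}(O\rho)$ | pure |
| $N_k^{\rm cool}(\mathcal O,\varepsilon)$ | $\operatorname{tr}(O\rho^j)/\operatorname{tr}\rho^j$, $1\le j\le k$ | $\lambda_1\ge\kappa$ |
| $N_g^{\rm pc}(\mathcal O,\varepsilon)$ | $\langle u_1,Ou_1\rangle$ | $\lambda_1\ge\kappa$, $\lambda_1-\lambda_2\ge g$ |

Thus $N_1$ is the complexity of ordinary shadow tomography.

## 3 Lower Bound for Nonlinear Shadow Tomography

**Theorem 1 (Lower bound).** *Let $k\ge2$ and $\varepsilon\le1/40$. If $\mathcal O$ contains an observable of norm one, then*
$$N_k(\mathcal O,\varepsilon)\ge\max\{N_1(\mathcal O,\varepsilon),\ ck/\varepsilon^2\}.$$
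*If some observable in $\mathcal O$ has both $1$ and $-1$ as eigenvalues, then also*
$$N_k^{\rm cool}(\mathcal O,\varepsilon)\ge\max\{N_1(\mathcal O,2\varepsilon),\ ck^2/\varepsilon^2\},\qquad N_g^{\rm pc}(\mathcal O,\varepsilon)\ge\max\{N_{\rm pure}(\mathcal O,\varepsilon),\ c/(g\varepsilon)^2\}.$$

The proof is in Appendix B. The term $k/\varepsilon^2$ is due to K. Chen et al. (2025). In each bound, the second term comes from a pair of qubit states. The rest of the paper shows that it does not multiply the first.

## 4 Spectral Labeling

A *partition of unity* is a finite family of functions $f_y:[0,1]\to[0,1]$ with $\sum_yf_y=1$. It defines the labeled state
$$\rho_f=\sum_y\rho f_y(\rho)\otimes|y\rangle\langle y|.$$
This state is the eigenvector $u_a$, drawn with probability $\lambda_a$, together with a label $y$ drawn with probability $f_y(\lambda_a)$. We want many independent copies of $\rho_f$ without knowing the eigenbasis.

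**Definition (Speed).** Let $v_y=\sqrt{f_y}$ and $v=(v_y)_y$. The partition has *speed $L$* if
$$\|v(x)-v(x')\|_2\le L\,|\theta(x)-\theta(x')|\qquad\text{for all }x,x'.$$

Setting $v(x)=v(0)$ for $x<0$ extends $v$ to $[-1,1]$ with the same speed.

**Algorithm 1 (Spectral labeling).** The input is $m$ target copies and $n$ reference copies of $\rho$.

1. Let $J_t=\frac1n\sum_{i=1}^nS_{t,i}$, where $S_{t,i}$ swaps target $t$ with reference $i$.
2. For $t=1,\dots,m$, perform the measurement with Kraus operators $v_y(J_t)$ and record its outcome $y_t$.
3. Return the targets and their labels.

**Theorem 2 (Linear rate).** *If $f$ has speed $L$, then for every $d$ and $\rho$ the output of Algorithm 1 is within trace distance $L\sqrt{8m/n}$ of $\rho_f^{\otimes m}$.*

The proof is in Appendix C. The operators $J_t$ do not commute, because all targets share the references. However, each $J_t$ is close to an eigenvalue observable on a purifying register, and those observables commute with the whole algorithm. A union bound then shows that the *squared* errors add.

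**Proposition 3 (Optimality of the rate).** *For $L\ge1$ and $m\ge6400$ there is a partition $f$ of speed $L$ such that preparing $\rho_f^{\otimes m}$ within trace distance $0.1$, for all qubit states, requires $\Omega(mL^2)$ copies.*

## 5 Optimal Estimation of All Powers

A direct approach runs a generalized swap test on $j$ copies. Depending on the outcome, the first copy is left in the subnormalized state $(\rho\pm\rho^j)/2$, which can be fed to a linear learner. This spends $j$ copies on each input to the learner and treats each power separately. We avoid both costs by using one label for all powers.

### 5.1 Many Filters from One Partition

**Theorem 4 (Simultaneous filters).** *Let $h_1,\dots,h_K:[0,1]\to[0,1]$, and let $B\ge1$ be an integer such that, for all $x,x'$,*
$$\sum_yy\,h_y(x)\le B,\qquad\sum_yy\left(\sqrt{h_y(x)}-\sqrt{h_y(x')}\right)^2\le B\,|\theta(x)-\theta(x')|^2.\tag{1}$$
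*Then $O(B\,(N_1(\mathcal O,\varepsilon)+\alpha^{-2}))$ copies suffice to estimate $\operatorname{tr}(O\rho h_y(\rho))$ within $\varepsilon+2\alpha$, simultaneously for all $y$ and all $O\in\mathcal O$, with probability at least $0.9$.*

The proof is in Appendix D. The bound does not depend on $K$. Each target receives exactly one label, so different filters use disjoint copies. The weight $y$ pays for enough repetitions to make the failure probabilities summable.

### 5.2 Power Estimation

The monomials do not satisfy (1) with a constant $B$, since they all equal one at $x=1$. But a state has at most one eigenvalue near one, and we can separate it from the rest.

For $a<b$, let $\zeta_{a,b}$ equal $0$ on $[0,a]$, equal $\pi/2$ on $[b,1]$, and be linear in between. Put $\phi_{a,b}=\sin^2\zeta_{a,b}$. With $\phi=\phi_{2/3,\,3/4}$, define
$$h_1=\frac{1+x}2,\qquad h_2=\frac{1-x}2,\qquad h_3=\phi,\qquad h_{j+1}=(1-\phi)\,x^{j-1}\quad(3\le j\le k).\tag{2}$$
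Write $H_y=\rho h_y(\rho)$. Only $\lambda_1$ can exceed $2/3$, so
$$\rho=H_1+H_2,\qquad\rho^2=H_1-H_2,\qquad\rho^j=\lambda_1^{j-1}H_3+H_{j+1}\quad(j\ge3).\tag{3}$$
The degree now affects the cost only through the scalar $\lambda_1$.

**Algorithm 2 (All powers).**

1. Apply Theorem 4 to (2), obtaining estimates $a_y(O)$ of $\operatorname{tr}(OH_y)$.
2. On fresh copies, measure $J_1$ with one target and $\lceil40k/\alpha^2\rceil$ references. Repeat this 151 times and let $\hat\lambda$ be the median.
3. Return $a_1+a_2$ for $j=1$, $a_1-a_2$ for $j=2$, and $\hat\lambda^{j-1}a_3+a_{j+1}$ for $j\ge3$.

**Theorem 5 (Additive copy complexity).** *Algorithm 2 uses $O(N_1(\mathcal O,\varepsilon)+k/\alpha^2)$ copies and has error $2\varepsilon+5\alpha$. In particular, for every $d$, $\mathcal O$, $k$ and $\varepsilon$,*
$$N_k(\mathcal O,3\varepsilon)\le C\left(N_1(\mathcal O,\varepsilon)+\frac k{\varepsilon^2}\right).$$

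The proof is in Appendix D. This matches Theorem 1.

### 5.3 Comparison with Earlier Bounds

Substituting known values of $N_1$ gives the following bounds for $k\ge2$ and small $\varepsilon$.

- **One observable of norm one.** We get $N_k=\Theta(k/\varepsilon^2)$, which removes the factor $\log k$ of K. Chen et al. (2025) and Shi et al. (2025).
- **All Pauli observables on $q$ qubits.** Since $N_1=O(q/\varepsilon^4)$ (Huang et al., 2021), we get $N_k=O(q/\varepsilon^4+k/\varepsilon^2)$. The bound $O(kq/\varepsilon^4)$ of S.-Y. Chen et al. (2026) is for a single power, although their measurements act on only $k$ copies at a time.
- **All observables.** Since $N_1=\Theta(d^2/\varepsilon^2)$ (O'Donnell and Wright, 2016; Haah et al., 2017), we get $N_k=\Theta((d^2+k)/\varepsilon^2)$.

The reduction uses $\mathcal O$ only inside the linear learner and in classical post-processing. If the learner measures before seeing the observables, so does Algorithm 2.

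## 6 Extension to General Spectral Functions

Theorem 4 applies to any single $L$-Lipschitz function $f:[0,1]\to[-1,1]$. Take the two filters $(2\pm f)/4$ and $\alpha=\varepsilon/8$. This estimates all $\operatorname{tr}(O\rho f(\rho))$ within $5\varepsilon$ from $O((1+L^2)(N_1(\mathcal O,\varepsilon)+\varepsilon^{-2}))$ copies. On the large eigenvalues the cost is again additive, and all functions can be handled at once.

**Theorem 6 (All Lipschitz functions of the large eigenvalues).** *Suppose $\lambda_1\ge\kappa$ and $L\ge1$. Let $\mathcal F$ be the set of all $L$-Lipschitz functions $f:[0,1]\to[-1,1]$ that vanish on $[0,\kappa]$. Then $O_\kappa(N_1(\mathcal O,\varepsilon)+L^2/\varepsilon^2)$ copies suffice to estimate $\operatorname{tr}(O\rho f(\rho))$ within $C_\kappa\varepsilon$, simultaneously for all $O\in\mathcal O$ and $f\in\mathcal F$, with probability at least $0.9$.*

The idea is to filter out the small eigenvalues and purify what remains. The purifying register then has constant dimension, so it can be learned independently of $\mathcal O$. The same method matches the other two bounds of Theorem 1.

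**Theorem 7 (Cooling and principal components).** *For every $d$ and $\mathcal O$,*
$$N_k^{\rm cool}(\mathcal O,C_\kappa\varepsilon)\le C_\kappa\left(N_1(\mathcal O,\varepsilon)+\frac{k^2}{\varepsilon^2}\right),\qquad N_g^{\rm pc}(\mathcal O,\varepsilon+\alpha)\le C_\kappa\left(N_{\rm pure}(\mathcal O,\varepsilon)+\frac1{g^2\alpha^2}\right).$$

Both theorems are proved in Appendix E.

As an example, consider an observable with $\operatorname{tr}O^2\le b$ that is revealed after the measurement. Pure states need $O(\sqrt b/\varepsilon+1/\varepsilon^2)$ copies (Grier et al., 2024a). Our reduction therefore gives principal eigenstate shadows from $O_\kappa(\sqrt b/\varepsilon+1/(g\varepsilon)^2)$ copies.

## 7 Conclusion

For every family of observables, learning all powers up to $k$ costs the linear complexity plus $k/\varepsilon^2$, up to constant factors in copies and accuracy. Similar additive laws hold for cooled states and principal eigenvectors when the top eigenvalue is bounded below. Our measurements are collective, and we have not optimized the constants or their dependence on $\kappa$. It remains open whether Theorem 6 holds for functions that vary rapidly near zero.

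## A Auxiliary Results

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ denote the fidelity.

**Lemma 8.** *Distinguishing $\rho$ from $\sigma$ with probability $2/3$ under each hypothesis requires at least $1/(9(1-F))$ copies. For $\operatorname{diag}(1-p,p)$ and $\operatorname{diag}(1-q,q)$, we have $1-F\le(p-q)^2/(q(1-q))$.*

*Proof.* The $n$-copy states must have trace distance at least $1/3$. The Fuchs–van de Graaf inequality gives $1/9\le1-F^n\le n(1-F)$. For diagonal states,
$$1-F\le2(1-\sqrt F)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\sum_i\frac{(p_i-q_i)^2}{q_i}.\qquad\square$$

**Lemma 9.** *Suppose target $t$ is in the state $u_a$ and the references are in $\rho^{\otimes n}$. The outcome $X$ of measuring $J_t$ satisfies $\mathbb E(\theta(X)-\theta(\lambda_a))^2\le4/n$.*

*Proof.* Each swap squares to the identity and has expectation $\langle u_a,\rho u_a\rangle=\lambda_a$. A product of two distinct swaps is a 3-cycle, with expectation $\langle u_a,\rho^2u_a\rangle=\lambda_a^2$. Hence
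$$\mathbb E(X-\lambda_a)^2=(1-\lambda_a^2)/n.$$
If $\lambda_a=1$, then $X=1$ almost surely. Otherwise, concavity of the sine on $[0,\pi]$ gives
$$|\cos s-\cos s'|\ge\tfrac12|s-s'|(\sin s+\sin s')\ge\tfrac12|s-s'|\sin s'.$$
Take $s=\theta(X)$ and $s'=\theta(\lambda_a)$, and use $\sin^2s'=1-\lambda_a^2$. $\square$

**Lemma 10 (Union bound).** *Let $0\preceq G_t\preceq I$, let $\Psi$ be a unit vector, and put $\delta=\sum_{t=1}^m\langle\Psi,(I-G_t)\Psi\rangle$. Then $z=\langle\Psi,G_m\cdots G_1\Psi\rangle$ satisfies $1-|z|^2\le4\delta$.*

*Proof.* Let $\Psi_0=\Psi$ and $\Psi_t=G_t\Psi_{t-1}$. Then $1-z=\sum_t\langle\Psi,(I-G_t)\Psi_{t-1}\rangle$. Since $I-G_t\preceq I-G_t^2$,
$$\langle\Psi_{t-1},(I-G_t)\Psi_{t-1}\rangle\le\|\Psi_{t-1}\|^2-\|\Psi_t\|^2.$$
Apply Cauchy–Schwarz to each form $I-G_t$, and then to the sum over $t$:
$$(1-|z|)^2\le|1-z|^2\le\delta(1-\|\Psi_m\|^2)\le\delta(1-|z|^2).$$
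Thus $1-|z|\le\delta(1+|z|)$, and so $1-|z|^2\le\delta(1+|z|)^2\le4\delta$. $\square$

We use the following result without proof, and only in Appendix E.

**Fact 11 (Random purification; Tang et al., 2025; Pelecanos et al., 2025).** *For all $r\le d$ and $m$, there is a channel with the following action on every state $\omega$ on $\mathbb C^d$ of rank at most $r$. It maps $\omega^{\otimes m}$ to $\mathbb E_U[(|\Omega_U\rangle\langle\Omega_U|)^{\otimes m}]$. Here $\Omega_U=(I\otimes U)\Omega_0$, the vector $\Omega_0\in\mathbb C^d\otimes\mathbb C^r$ purifies $\omega$, and $U$ is a Haar-random unitary on $\mathbb C^r$.*

## B Proofs for Section 3

**Proof of Theorem 1.** We begin with the first term in each bound. The power problem includes $j=1$, and pure states are admissible for $N_g^{\rm pc}$. For cooling, replace each copy by $\tau$ with probability $1/2$. The resulting state $(\rho+\tau)/2$ is admissible, and error $\varepsilon$ for it gives error $2\varepsilon$ for $\rho$.

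For the second terms, we give two admissible states whose target values differ by more than $2\varepsilon$, and apply Lemma 8.

*Powers.* After a change of sign, $O$ has orthogonal eigenvectors with eigenvalues $1$ and $o\in[-1,1]$. On their span take $\operatorname{diag}(1-p,p)$, whose target value is $T(p)=(1-p)^k+op^k$. For $p\le1/(4k)$,
$$-T'(p)\ge k\left((1-p)^{k-1}-p^{k-1}\right)\ge k(3/4-1/8)\ge k/2.$$
The choices $p=1/(8k)$ and $p=(1/8+5\varepsilon)/k$ give values at least $5\varepsilon/2$ apart, with $1-F=O(\varepsilon^2/k)$.

For the remaining cases, restrict to a qubit on which $O$ is the Pauli matrix $Z$.

*Cooling.* Take $I/2$ and $(I+tZ)/2$ with $t=6\varepsilon/k$. The target values are $0$ and $\tanh(k\operatorname{artanh}t)\ge\tanh(6\varepsilon)>2\varepsilon$, while $1-F\le t^2$.

*Principal component.* Take the Bloch vectors $\mathbf r_\pm=g(\sqrt{1-4\varepsilon^2},0,\pm2\varepsilon)$. Both states have gap $g$, and the target values are $\pm2\varepsilon$. The qubit fidelity formula gives
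$$F=\tfrac12\left(1+\mathbf r_+\cdot\mathbf r_-+1-g^2\right)=1-4g^2\varepsilon^2.\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Theorem 2

For the analysis, purify every copy as $\sum_a\sqrt{\lambda_a}\,u_a\otimes|a\rangle$, and let $\Psi$ be the product of these $m+n$ vectors. Let $\Lambda_t=\sum_a\lambda_a|a\rangle\langle a|$ act on the purifying register of target $t$. The operators $\Lambda_t$ commute with each other and with every $J_s$.

Consider the unit vectors
$$\Phi=\sum_{y_1,\dots,y_m}v_{y_m}(J_m)\cdots v_{y_1}(J_1)\Psi\otimes|y_1\dots y_m\rangle,$$
$$\Phi^*=\sum_{y_1,\dots,y_m}v_{y_m}(\Lambda_m)\cdots v_{y_1}(\Lambda_1)\Psi\otimes|y_1\dots y_m\rangle.$$
Measure the labels, and discard the references and all purifying registers. This channel sends $\Phi$ to the output of Algorithm 1. It sends $\Phi^*$ to the $m$-th tensor power of
$$\sum_{y,a}\lambda_av_y(\lambda_a)^2\,|u_a\rangle\langle u_a|\otimes|y\rangle\langle y|=\rho_f.$$
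It therefore suffices to compare $\Phi$ with $\Phi^*$.

By the commutation relations,
$$\langle\Phi^*,\Phi\rangle=\langle\Psi,G_m\cdots G_1\Psi\rangle,\qquad G_t=\sum_yv_y(\Lambda_t)v_y(J_t).$$
On a joint eigenspace of $(\Lambda_t,J_t)$ with eigenvalues $(\lambda,x)$, the operator $G_t$ equals
$$\langle v(\lambda),v(x)\rangle=1-\tfrac12\|v(\lambda)-v(x)\|_2^2.$$
This lies in $[0,1]$, because both vectors are nonnegative unit vectors.

In the state $\Psi$, condition on the purifying register of target $t$ being $|a\rangle$. The target is then $u_a$, and the references are in $\rho^{\otimes n}$. Lemma 9 and the speed bound give
$$\langle\Psi,(I-G_t)\Psi\rangle\le\frac{L^2}2\cdot\frac4n.$$
Lemma 10 now yields $1-|\langle\Phi^*,\Phi\rangle|^2\le8mL^2/n$. The left side is the squared trace distance between the two pure states. $\square$

### C.2 Proof of Proposition 3

Let $f_\pm(x)=\sin^2\big(\pi/4\pm L(\pi/3-\theta(x))\big)$. This partition has speed $L$. Consider $\operatorname{diag}(x_t,1-x_t)$, where $x_t=\cos(\pi/3-t/L)$ and $t\in\{0,40/\sqrt m\}$. Note that $t\le1/2$.

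Measure each labeled copy in the standard basis. Record its label $\pm1$ on the first outcome, and $0$ on the second. For the ideal output, the recorded values are independent with mean $x_t\sin2t$. This mean is $0$ in one case and at least $20/\sqrt m$ in the other.

By Chebyshev's inequality, their average distinguishes the two cases with probability $0.99$. For the approximate output, it does so with probability at least $0.89$. The input states satisfy $1-F\le4(x_t-1/2)^2\le6400/(mL^2)$, so Lemma 8 gives the claim. $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 4

**The partition.** Put $f_y=yh_y/(2B)$ for $y\ge1$, and $f_0=1-\sum_{y\ge1}f_y$. By (1), the vector $\tilde v=(\sqrt{f_y})_{y\ge1}$ has norm at most $1/\sqrt2$ and is $1/\sqrt2$-Lipschitz in $\theta$. The map $s\mapsto\sqrt{1-s^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$. Hence $\sqrt{f_0}$ is also $1/\sqrt2$-Lipschitz in $\theta$, and $f$ has speed one.

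Let $N=N_1(\mathcal O,\varepsilon)$ and $M=\lceil1000(N+\alpha^{-2})\rceil$. Run Algorithm 1 with $m=2BM$ and $n=3200m$. By Theorem 2, we may analyze the ideal output $\rho_f^{\otimes m}$ and add $0.05$ to the failure probability.

**The weights.** Let $w_y=\operatorname{tr}(\rho h_y(\rho))\le1$. The number $Q_y$ of targets labeled $y$ is binomial with mean $yMw_y$. Put $\hat w_y=\min\{1,Q_y/(yM)\}$. Bernstein's inequality gives
$$\Pr(|\hat w_y-w_y|>\alpha)\le2e^{-\alpha^2yM/3}\le e^{-5y}.\tag{4}$$
If $\hat w_y<\alpha$, we output zero for filter $y$. Outside the event in (4), the error is then at most $w_y\le2\alpha$.

**The linear learner.** Condition on all labels, and suppose $\hat w_y\ge\alpha$. The targets labeled $y$ are independent copies of $\omega_y=\rho h_y(\rho)/w_y$.

Fill $90yN$ registers independently. Each receives an unused target labeled $y$ with probability $\hat w_y$, and receives $\tau$ otherwise. The number of targets requested is binomial with mean at most $90NQ_y/M\le0.09\,Q_y$. Also $Q_y\ge\alpha yM\ge1000y$. By the Chernoff bound, the supply runs out with probability at most
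$$(0.09e)^{Q_y}\le e^{-5y}.\tag{5}$$

Outside this event, the experiment coincides with one that has an unlimited supply. In that experiment the registers are independent copies of
$$\sigma_y=\hat w_y\omega_y+(1-\hat w_y)\tau.$$
Run the linear learner on $90y$ batches of $N$ registers and take medians. Except with probability $e^{-5y}$, this estimates every $\operatorname{tr}(O\sigma_y)$ within $\varepsilon$.

Subtract the known number $(1-\hat w_y)\operatorname{tr}(O\tau)$. The result is within $\varepsilon+|\hat w_y-w_y|$ of $w_y\operatorname{tr}(O\omega_y)=\operatorname{tr}(O\rho h_y(\rho))$.

Combining (4), (5) and the failure of the medians, the total failure probability is at most $0.05+3\sum_{y\ge1}e^{-5y}<0.1$. The number of copies is $m+n=O(BM)$. $\square$

### D.2 Proof of Theorem 5

**The filters satisfy (1).** The functions $\sqrt{h_1}=\cos(\theta/2)$ and $\sqrt{h_2}=\sin(\theta/2)$ are $1/2$-Lipschitz in $\theta$. The ramp $\zeta=\zeta_{2/3,\,3/4}$ has slope at most $6\pi$, so $\sqrt{h_3}=\sin\zeta$ is $6\pi$-Lipschitz.

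For $j\ge3$, the function $\sqrt{h_{j+1}}=x^{(j-1)/2}\cos\zeta$ vanishes on $[3/4,1]$. Therefore
$$h_{j+1}\le(3/4)^{j-1},\qquad\operatorname{Lip}\big(\sqrt{h_{j+1}}\big)\le(j/2+6\pi)(3/4)^{(j-3)/2}.$$
A Lipschitz bound in $x$ is also one in $\theta$. Both sums in (1) are thus dominated by convergent series, and $B$ is an absolute constant.

**The top eigenvalue.** Suppose $\lambda_1>2/3$. In one trial of step 2, the target is $u_1$ with probability $\lambda_1$. In that case Lemma 9 and Markov's inequality give
$$|\theta(X)-\theta(\lambda_1)|\le\alpha/\sqrt k$$
with probability at least $0.9$. Each trial therefore lands in this interval with probability at least $0.6$. By Hoeffding's inequality, the median $\hat\lambda$ lands there except with probability $e^{-3}<0.05$.

For every integer $p\ge1$,
$$\Big(\frac{d}{ds}\cos^ps\Big)^2=p\cdot\left[p\sin^2s\,(1-\sin^2s)^{p-1}\right]\le p,$$
because the bracket is a binomial probability. Consequently $|\hat\lambda^{j-1}-\lambda_1^{j-1}|\le\alpha$ for all $j\le k$ at once.

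**The error.** By (3), the error for $j\le2$ is at most $2(\varepsilon+2\alpha)$. Since $|\hat\lambda|\le1$, the error for $j\ge3$ is at most
$$2(\varepsilon+2\alpha)+|\hat\lambda^{j-1}-\lambda_1^{j-1}|\cdot|\operatorname{tr}(OH_3)|.$$
The last term is at most $\alpha$ if $\lambda_1>2/3$. Otherwise $H_3=0$ and the term vanishes.

The total failure probability is at most $0.15$. The two steps use $O(N_1(\mathcal O,\varepsilon)+\alpha^{-2})$ and $O(k/\alpha^2)$ copies. Taking $\alpha=\varepsilon/5$ gives the last claim. $\square$

## E Proofs for Section 6

Assume $\lambda_1\ge\kappa$. Let $\phi=\phi_{\kappa/2,\,\kappa}$ and $r=\min\{d,\lceil2/\kappa\rceil\}$. Put
$$w=\operatorname{tr}(\rho\phi(\rho))\ge\kappa,\qquad\omega=\rho\phi(\rho)/w.$$
The state $\omega$ has rank at most $r$. Every purification of it in $\mathbb C^d\otimes\mathbb C^r$ has the form
$$\Omega=\sum_{a:\,p_a>0}\sqrt{p_a}\,u_a\otimes b_a,\qquad wp_a=\lambda_a\phi(\lambda_a),$$
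with orthonormal vectors $b_a$. Its second marginal is $\beta=\sum_ap_a|b_a\rangle\langle b_a|$.

**Lemma 12.** *For $m\ge1$ and $\eta\in(0,1]$, the following experiment can be simulated within trace distance $0.02$ from $O_\kappa(m+\eta^{-2})$ copies of $\rho$. A purification $\Omega$ is drawn at random. The learner receives $m$ copies of it, a number $\hat w\in[0,1]$ and a Hermitian matrix $\hat\beta$. With probability at least $0.97$,*
$$|\hat w-w|\le\eta\qquad\text{and}\qquad\|\hat\beta-\beta\|_F\le\eta.\tag{6}$$

*Proof.* The partition $(\phi,1-\phi)$ has speed $\pi/\kappa$. Put $s=\lceil100r^2/\eta^2\rceil$ and $m'=m+r^2s$. Label $\lceil100m'/\kappa\rceil$ targets within trace distance $0.01$, using Theorem 2.

Markov's inequality for the waiting time shows that at least $m'$ targets receive the first label, except with probability $0.01$. These are independent copies of $\omega$. Fact 11 turns $m'$ of them into copies of a random $\Omega$.

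Choose an orthonormal basis of the Hermitian $r\times r$ matrices, and measure each element on the second register of $s$ copies. The resulting estimate has $\mathbb E\|\hat\beta-\beta\|_F^2\le r^2/s$. It therefore fails (6) with probability at most $0.01$.

In a separate run, label $\lceil25/\eta^2\rceil$ targets within trace distance $0.01$, and let $\hat w$ be the frequency of the first label. By Chebyshev's inequality, it fails (6) with probability at most $0.02$. $\square$

In the proofs below we condition on $\Omega$, $\hat w$ and $\hat\beta$ satisfying (6), which costs $0.05$ in probability. Note that (6) implies $\|\hat w\hat\beta-w\beta\|_F\le2\eta$.

### E.1 Proof of Theorem 6

Let $f\in\mathcal F$. If $\lambda_a\ge\kappa$, then $wp_a=\lambda_a$. Otherwise $f(wp_a)=f(\lambda_a)=0$. Therefore
$$\operatorname{tr}(O\rho f(\rho))=w\,\langle\Omega,(O\otimes f(w\beta))\Omega\rangle.\tag{7}$$

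Extend $f$ continuously by constants outside $[0,1]$. For Hermitian matrices $X,Y$ we have $\|f(X)-f(Y)\|_F\le L\|X-Y\|_F$. This follows by comparing matrix entries between an eigenbasis of $X$ and an eigenbasis of $Y$. With $\eta=\varepsilon/L$, we obtain
$$\|f(\hat w\hat\beta)-f(w\beta)\|\le2\varepsilon\qquad\text{for every }f\in\mathcal F.\tag{8}$$

Fix projectors $P_1,\dots,P_{r^2}$ that form a basis of the Hermitian $r\times r$ matrices. Every Hermitian matrix of norm at most one equals $\sum_lc_lP_l$ with $\sum_l|c_l|\le C_r$.

On a copy of $\Omega$, measure $\{P_l,I-P_l\}$ on the second register. On the second outcome, replace the first register by $\tau$. The first register is then in a state $\sigma_l$ with
$$\operatorname{tr}(O\sigma_l)=\langle\Omega,(O\otimes P_l)\Omega\rangle+(1-\operatorname{tr}\beta P_l)\operatorname{tr}(O\tau).$$
Run the linear learner $O(\log2r)$ times on each $\sigma_l$, take medians, and replace $\beta$ by $\hat\beta$ in the last term. With probability $0.99$, this estimates all $\langle\Omega,(O\otimes P_l)\Omega\rangle$ within $2\varepsilon$. It uses $O_\kappa(N_1(\mathcal O,\varepsilon))$ copies of $\Omega$.

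Given $f$, expand $f(\hat w\hat\beta)$ in the basis $(P_l)$, combine the estimates linearly, and multiply by $\hat w$. By (6)–(8), the error is at most $(2C_r+3)\varepsilon$. Neither the measurements nor the success event depend on $f$. $\square$

### E.2 Proof of Theorem 7

**Cooling.** Add the identity to $\mathcal O$, which does not change $N_1$. Apply Lemma 12 with $\eta=\kappa/(4k)$, and set $s=\|\hat w\hat\beta\|+2\eta$. Since $\|w\beta\|=\lambda_1$, we have $\lambda_1\le s\le\lambda_1(1+1/k)$.

The matrices $T_j=\rho^j/s^{j-1}$ thus satisfy $\operatorname{tr}T_j\ge\kappa/e$ for $j\le k$. The target values are $\operatorname{tr}(OT_j)/\operatorname{tr}T_j$.

Let $\chi=\phi_{\kappa/4,\,\kappa/2}$. For $j\ge3$,
$$T_j=\rho f_j(\rho)+(\kappa/s)^{j-1}\rho\tilde h_j(\rho),$$
where
$$f_j=\chi\cdot\min\{1,x/s\}^{j-1},\qquad\tilde h_j=(1-\chi)(x/\kappa)^{j-1}.$$

Each $f_j$ vanishes on $[0,\kappa/4]$ and is $O(k/\kappa)$-Lipschitz. Theorem 6, with threshold $\kappa/4$, handles all the first terms. For the second terms, we have $\kappa/s\le1$ and
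$$\tilde h_j\le2^{1-j},\qquad\operatorname{Lip}\big(\sqrt{\tilde h_j}\big)\le\kappa^{-1}(j/2+2\pi)\,2^{-(j-3)/2}.$$
Hence Theorem 4 applies to $h_1,h_2,\tilde h_3,\dots,\tilde h_k$, with $B=O(\kappa^{-2})$ and $\alpha=\varepsilon$. The filters $h_1,h_2$ also give $T_1$ and $T_2$ through (3).

With probability at least $0.75$, we obtain all $\operatorname{tr}(OT_j)$ within some $\Delta=O_\kappa(\varepsilon)$. The cost is $O_\kappa(N_1(\mathcal O,\varepsilon)+k^2/\varepsilon^2)$ copies.

Output the ratios of the estimates, clipped to $[-1,1]$ and set to zero if the denominator vanishes. If $\Delta\le\operatorname{tr}T_j/2$, the error is at most $4\Delta/\operatorname{tr}T_j$. Otherwise the same bound holds because the error is at most $2$. In both cases the error is $O_\kappa(\varepsilon)$.

**Principal component.** The top eigenvalue of $\beta$ is $p_1=\lambda_1/w\ge\kappa$, and all its other eigenvalues are at most $p_1-g$. Apply Lemma 12 with $\eta=g\alpha/4$, and let $\hat b$ be a top unit eigenvector of $\hat\beta$. Weyl's inequality gives
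$$g\sqrt{1-|\langle\hat b,b_1\rangle|^2}\le\|(p_1I-\beta)\hat b\|\le2\eta.$$
Thus $|\langle\hat b,b_1\rangle|^2\ge1-\alpha^2/4$.

On each copy of $\Omega$, project the second register onto $\hat b$. This succeeds with probability $p=\langle\hat b,\beta\hat b\rangle\in[3\kappa/4,\,p_1]$. Every success leaves the first register in the same pure state
$$\hat u=p^{-1/2}\sum_a\sqrt{p_a}\,\langle\hat b,b_a\rangle\,u_a.$$
Its overlap with the principal eigenvector satisfies
$$|\langle u_1,\hat u\rangle|^2=\frac{p_1}p\,|\langle\hat b,b_1\rangle|^2\ge1-\frac{\alpha^2}4.$$
Hence $|\langle\hat u,O\hat u\rangle-\langle u_1,Ou_1\rangle|\le\alpha$ whenever $\|O\|\le1$.

Write $N_{\rm pure}=N_{\rm pure}(\mathcal O,\varepsilon)$. By Markov's inequality for the waiting time, $O(N_{\rm pure}/\kappa)$ copies of $\Omega$ yield $90N_{\rm pure}$ copies of $\hat u$ with probability $0.99$. Run the pure-state learner 90 times on them and take medians. The error is at most $\varepsilon+\alpha$, except with probability $0.05+0.01+e^{-5}<1/3$. By Lemma 12, the cost is $O_\kappa(N_{\rm pure}+1/(g\alpha)^2)$ copies of $\rho$. $\square$
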